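# An Elementary Regret Analysis of Transfer $Q$-Learning for Composite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chai, Chen and Yang (2025) bound the regret of UCB-TQL, a transfer algorithm for MDPs whose transition core is low-rank plus sparse. Their proof uses a separation lemma for incoherent matrices, the matrix Freedman inequality and optimism. We give a short proof that needs none of these. Regret depends only on the sum of the two components, and a second-moment identity controls that sum. Under the design conditions used in the original proof, we recover the bound that proof derives, with no cap on the sparsity level. This includes the rate $\tilde{\mathcal O}(\sqrt{eH^5N})$ for fixed feature norms, where $e$ counts the entries in which the two cores differ. The printed theorem is stronger by a factor $\sqrt e$ in one term, because that factor is dropped in the last step of its proof. We show that the printed form is false and that our version of the term is sharp.

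## 1 Introduction

Transfer reinforcement learning (RL) uses data from one environment to shorten learning in another. A robot moved to a new warehouse, for instance, should have to relearn only the few things that changed. Chai, Chen and Yang (2025), cited below as CCY, model this situation by composite MDPs. Two tasks share a low-rank transition component, and their sparse components differ in $e$ entries. Their main result, Theorem 2 of the arXiv text, bounds the regret of the algorithm UCB-TQL on the target task.

Their proof estimates the low-rank and sparse components separately. It must therefore show that the two errors cannot cancel, for which it invokes the separation lemma of Chai and Fan (2024). It then bounds the noise in operator norm, validates a confidence region in every episode, and argues by optimism.

Two observations remove these steps. First, each transition adds a rank-one matrix to the noise, and such a matrix has equal Frobenius and operator norms. A second-moment computation in the Frobenius norm thus already beats the required rate. Second, a planner whose candidate models are all accurate is nearly optimal, whether or not the true model is among them.

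This paper makes three contributions.

- **A short proof.** Theorem 2 below implies the bound derived in CCY's proof. Its complete proof occupies Sections A.1, A.2, B.1 and B.2, and the only concentration tool is Hoeffding's scalar lemma. The single-task theorem follows along the way.
- **A corrected statement.** We do not prove CCY's theorem word for word, because it is false as printed. It omits eigenvalue conditions that its proof uses, and it loses a factor $\sqrt e$. Both corrections are necessary (Section C.3 and Proposition 1).
- **The printed rate for a variant.** With the confidence radii set to zero, the algorithm attains the printed bound under one further covariance condition (Proposition 2).

### 1.1 Related Work

**Transfer RL.** The model and both algorithms are CCY's, and we know of no proof of their theorem other than their own. We keep their treatment of the sparse correction and their splitting of the one-step error. Correcting a pilot estimate by a sparse term goes back at least to Bastani (2021). Chen, Zhang, Chai and Yan (2026) study online transfer under a different model.

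**Structured estimation.** The bilinear transition model and its regression form are from Yang and Wang (2020). The least-squares "basic inequality" is standard; see Raskutti, Wainwright and Yu (2011) for the sparsity-constrained case. Chai and Fan (2024) and Chen, Chai, Liu and Yan (2026) use separation to recover low-rank and sparse parts individually. Our analysis differs in never needing the individual parts.

**Planning without optimism.** Lemma 3 is a finite-horizon, clipped form of a classical bound for greedy policies (Williams and Baird, 1993; Singh and Yee, 1994; Xie and Jiang, 2020, Theorem 2). That diverse covariates can make exploration unnecessary is known from contextual bandits (Bastani, Bayati and Khosravi, 2021). We claim none of these tools as new. Our point is that they suffice here.

## 2 Problem Formulation

**Episodic MDPs.** We consider finite state and action spaces, a horizon $H$, an initial law $\nu$, a known reward $R(x,a)\in[0,1]$ and an unknown kernel $P$. Let $V_h^\pi$ be the value of a policy $\pi$ from stage $h$, and let $\pi^*$ be optimal, with value $V_h^*$. If $\pi_n$ is played in episode $n$, put
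$$
\operatorname{loss}(\pi)=\mathbb E_{x\sim\nu}\big[V_1^*(x)-V_1^\pi(x)\big]\in[0,H],\qquad \operatorname{Regret}=\sum_{n=1}^N\mathbb E\operatorname{loss}(\pi_n).
$$

**Composite MDPs.** Features $\phi(x,a)\in\mathbb R^p$ and $\psi(x)\in\mathbb R^q$ are given, and $d=\max\{p,q\}$. The matrix $\Psi$ has rows $\psi(x)^\top$, and $K_\psi=\Psi^\top\Psi$ is invertible. Write $y(x)=K_\psi^{-1}\psi(x)$.

**Definition 1.** Let $\mathcal C_s$ be the set of pairs $(L,S)$ of $p\times q$ matrices such that $\|S\|_0\le s$ and $L$ has a singular value decomposition $U\Sigma V^\top$ with $r$ columns in each factor, $\|U\|_{2,\infty}\le\sqrt{\mu r/p}$ and $\|V\|_{2,\infty}\le\sqrt{\mu r/q}$. An MDP is *composite* if
$$
P(x'\mid x,a)=\phi(x,a)^\top M^*\psi(x'),\qquad M^*=L^*+S^*,\qquad (L^*,S^*)\in\mathcal C_s .
$$

**Remark 1.** CCY's assumption has $\sqrt{\mu r/p}$ for both factors, while their estimator uses $\mathcal C_s$. Their proof takes the truth to be feasible for the estimator, and we adopt that reading. They also require $s\le d/(4C_S\mu r^3)$ for a constant $C_S$. Our upper bounds do not need this.

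**Assumption 1 (Regularity; CCY's Assumption 2).** For all $x,a,x'$ and all vectors $v$,
$$
\|\phi(x,a)\|_2\le C_\phi,\qquad \|\phi(x,a)\|_\infty\le C_\phi',\qquad \|\Psi^\top v\|_2\le C_\psi\|v\|_\infty,
$$
$$
\|y(x')\|_2\le C_\psi',\qquad \|\phi(x,a)y(x')^\top\|_{\max}\le C_{\phi\psi}.
$$

**Regression form.** A sample of $m$ episodes consists of transitions $(x_t,a_t,x_t')$ for $t\le mH$. The pair $(x_t,a_t)$ may depend on the past in any way. Given the past and this pair, $x_t'$ has law $P(\cdot\mid x_t,a_t)$. This covers both batch and online data.

Let $X$ and $Y$ have rows $\phi_t^\top=\phi(x_t,a_t)^\top$ and $y(x_t')^\top$. Since $\sum_{x'}P(x'\mid x,a)y(x')^\top=\phi(x,a)^\top M^*$, we have
$$
Y=XM^*+W,\qquad X^\top W=\sum_{t\le mH}\phi_tw_t^\top, \tag{1}
$$
where $w_t$ is $y(x_t')$ minus its conditional mean.

Throughout, $N,N_0\ge2$ and $r,e\ge1$, and we write
$$
\ell=\log(dNH),\qquad \sigma^2=r(C_\phi C_\psi')^2+sC_{\phi\psi}^2 .
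$$
As in CCY's proofs, $\lesssim$ hides a factor that depends only on the design constants $0<c_1\le C_1$ and the tuning constant $C_\beta>0$ introduced below.

## 3 Single-Task Learning under Composite MDPs

### 3.1 UCB-$Q$-Learning

To *plan with* a nonempty compact set $\mathcal M$ of $p\times q$ matrices, set $V_{H+1}=0$ and compute, for $h=H,\dots,1$,
$$
Q_h(x,a)=R(x,a)+\max_{M\in\mathcal M}\phi(x,a)^\top M\Psi^\top V_{h+1},\qquad V_h(x)=\Pi_{[0,H]}\max_aQ_h(x,a).
$$
Here $\Pi_{[0,H]}$ clips to $[0,H]$. The resulting policy is greedy for $Q_h$.

In episode $n$, let $X_n,Y_n$ hold the data of the first $n-1$ episodes, and let $(\hat L_n,\hat S_n)$ minimize $\|Y_n-X_n(L+S)\|_F$ over $\mathcal C_s$. The algorithm plans with
$$
\big\{L+S:\ \|L-\hat L_n\|_F^2+\|S-\hat S_n\|_F^2\le\beta_n\big\},\qquad \beta_n=C_\beta H\sigma^2\ell/n .
$$

### 3.2 Regret Analysis for a Single Task

**Lemma 1 (Error of the core).** Under Assumption 1, let $X,Y$ come from $m$ episodes, and let $\hat M$ be any estimator with $\|Y-X\hat M\|_F\le\|Y-XM^*\|_F$. Then
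$$
\mathbb E\Big[\|\hat M-M^*\|_F\,\mathbf 1\{X^\top X\succeq c_1mI\}\Big]\le\frac{2C_\phi C_\psi'}{c_1}\sqrt{\frac Hm}.
$$

**Remark 2.** The bound contains no rank, sparsity or logarithm. The dimension enters through the feature norms: taking traces in $X^\top X\succeq c_1mI$ gives $C_\phi^2\ge c_1p/H$. The same dependence is present in $\sigma$.

**Theorem 1 (Single-task regret).** For a composite MDP under Assumption 1, UCB-$Q$-Learning satisfies
$$
\operatorname{Regret}\lesssim C_\phi C_\psi\,\sigma\sqrt{H^5N\ell}+H\Big(1+\sum_{n=2}^N\mathbb P\big(X_n^\top X_n\not\succeq c_1(n-1)I\big)\Big).
$$

The first term is the rate in CCY's Theorem 1. The second pays for episodes in which the eigenvalue condition of their Appendix A.4 is unavailable.

### 3.3 Challenge and Proof Sketch

The apparent difficulty is that $\hat L_n-L^*$ and $\hat S_n-S^*$ might be large and cancel. Such cancellation is harmless, since the planner uses only $L+S$. The error of the sum is at most $2\|X^\top W\|_F/(c_1m)$, and the summands in (1) are orthogonal in $L^2$. This gives Lemma 1, and a backward induction converts model error into regret.

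## 4 Transfer between Composite MDPs

We now have $N_0$ source episodes, with data $X_0,Y_0$, and we play $N$ target episodes. For $n\ge1$, the matrices $X_n,Y_n$ hold the first $n-1$ target episodes.

**Assumption 2 (Task similarity).** The source and target have cores $M^{*(0)}=L^*+S^{*(0)}$ and $M^{*(1)}=L^*+S^{*(1)}$, with $(L^*,S^{*(i)})\in\mathcal C_{s_i}$. The difference $D^*=M^{*(1)}-M^{*(0)}$ satisfies $\|D^*\|_0\le e$. We put $s=\max\{s_0,s_1\}$.

### 4.1 The UCB-TQL Algorithm

**Step I.** Let $(\hat L,\hat S)$ minimize $\|Y_0-X_0(L+S)\|_F$ over $\mathcal C_{s_0}$.

**Step II.** In episode $n$, let $\hat D_n$ minimize $\|Y_n-X_n(\hat L+\hat S+D)\|_F$ over $\|D\|_0\le e$. Plan with the set $\mathcal M_n$ of sums $L+S$ for which some $D$ satisfies
$$
\|L-\hat L\|_F^2+\|S-D-\hat S\|_F^2\le\beta^{(0)},\qquad \|D-\hat D_n\|_F^2\le\beta_n^{(1)},\qquad \|D\|_0\le e. \tag{2}
$$
The radii are CCY's:
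$$
\beta^{(0)}=\frac{C_\beta H\sigma^2\log(dN_0H)}{N_0},\qquad \beta_n^{(1)}=\beta^{(0)}+\frac{eC_{\phi\psi}^2H\ell}{n}.
$$
The set $\mathcal M_n$ is compact and contains $\hat L+\hat S+\hat D_n$.

### 4.2 Regret Analysis for the Target Task

For $n\ge2$, let $\mathcal G_n$ be the event
$$
X_0^\top X_0\succeq c_1N_0I,\qquad c_1(n-1)I\preceq X_n^\top X_n\preceq C_1(n-1)I. \tag{3}
$$
CCY assume these inequalities in their Appendices A.4 and B, although their theorem does not list them. We allow them to fail, and set
$$
N_{\rm bad}=1+\sum_{n=2}^N\mathbb P(\mathcal G_n^c).
$$

**Lemma 2 (Error of the correction).** Under Assumptions 1 and 2, for $n\ge2$,
$$
\mathbb E\big[\|\hat D_n-D^*\|_F\mathbf 1_{\mathcal G_n}\big]\le\frac{4C_{\phi\psi}}{c_1}\sqrt{\frac{eH\log(2pq)}{n-1}}+\frac{4C_1C_\phi C_\psi'}{c_1^2}\sqrt{\frac H{N_0}} .
$$

**Theorem 2 (Regret of UCB-TQL).** Let $\kappa=\min\{C_\phi,\sqrt{2e}\,C_\phi'\}$. Under Assumptions 1 and 2,
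$$
\operatorname{Regret}\lesssim C_\phi C_\psi H^2N\sqrt{\beta^{(0)}}+\kappa\,C_\psi C_{\phi\psi}\sqrt{eH^5N\ell}+HN_{\rm bad}. \tag{4}
$$
The last term can be deleted if some $\mathcal G_n$ has positive probability and $N_{\rm bad}\lesssim\sqrt{eHN}$. In particular, it can be deleted when (3) holds for all $n\ge2$.

**Remark 3 (Comparison with CCY).** In our notation, the final display of CCY's proof first obtains
$$
\operatorname{Regret}\lesssim C_\phi C_\psi H^2N\sqrt{\beta^{(0)}}+C_\phi'C_\psi H^2\sum_{n=1}^N\sqrt{e\beta_n^{(1)}}. \tag{5}
$$
It then concludes with the printed theorem,
$$
\operatorname{Regret}\lesssim(C_\phi+C_\phi'\sqrt e)\,C_\psi H^2N\sqrt{\beta^{(0)}}+C_\phi'\,C_\psi C_{\phi\psi}\sqrt{eH^5N\ell}. \tag{6}
$$
The sum in (5) is at least $eC_{\phi\psi}\sqrt{HN\ell}$, so the passage to (6) drops a factor $\sqrt e$.

Under (3), Theorem 2 implies (5). It also implies (6) whenever $C_\phi/C_\phi'$ or $e$ is bounded. For $N_0\asymp N^2$ the first term of (4) grows only logarithmically in $N$. Since $\kappa\le C_\phi$, the leading term is then $\tilde{\mathcal O}(\sqrt{eH^5N})$ for fixed regularity parameters.

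**Remark 4 (Other source data).** CCY also allow the guarantee $\|\hat L-L^*\|_F^2+\|\hat S-S^{*(0)}\|_F^2\le\beta^{(0)}$ to be assumed outright. Bound (4) remains valid with this event in place of the first condition in (3). Indeed, the event gives $\|\hat L+\hat S-M^{*(0)}\|_F\le\sqrt{2\beta^{(0)}}$, which replaces each use of Lemma 1.

In general, $\kappa$ cannot be replaced by $C_\phi'$.

**Proposition 1 (The printed bound fails).** Fix integers $s>e\ge64$, a number $\delta\in(0,1)$ and constants $C_S,C_\beta>0$. There are $p=q$ and $H$, and for every large $N$ a pair of tasks with $N_0=N^2$, such that:

1. Assumptions 1 and 2 hold with $r=1$, $\mu=2$, $\|D^*\|_0=e$ and $s_0=s_1=s\le d/(4C_S\mu r^3)$.
2. With $c_1=1/4$ and $C_1=3$, we have $\mathbb P(\bigcap_{n=2}^N\mathcal G_n)\ge1-\delta$ and $N_{\rm bad}\le2$.
3. As $N\to\infty$, the regret of UCB-TQL is at least $(1-o(1))\sqrt e/128$ times the right side of (6). It matches the second term of (4) up to an absolute constant.

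**Proposition 2 (The printed bound without a bonus).** Suppose Assumptions 1 and 2 hold, and that every policy $\pi$ satisfies $\mathbb E^\pi\sum_{h\le H}\phi(x_h,a_h)\phi(x_h,a_h)^\top\preceq C_1I$ in the target task. Then planning with the single matrix $\hat L+\hat S+\hat D_n$ achieves (6), up to the additive term $HN_{\rm bad}$.

### 4.3 Challenges and Proof Sketch for UCB-TQL

An argument by optimism must show that the region (2) contains the truth. We need only that every member of $\mathcal M_n$ is close to it. Each member differs from $M^{*(1)}$ by a dense matrix, controlled by Lemma 1, plus a matrix with at most $2e$ nonzero entries, controlled by Lemma 2. This bounds the loss of each episode deterministically. Taking expectations finishes the proof, with no union bound over episodes.

## 5 Discussion

The low-rank constraint enters our proof only through the feasibility of the true source core. Step I could therefore use any feasible set containing the truth, including no constraint at all. To show a benefit from low rank, one would need a finer measure of the noise than $C_\phi C_\psi'$.

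The substantive hypothesis is (3), which requires $(n-1)H\ge p$. Our proof uses the lower bound on the target design only along $2e$-sparse vectors, so that part can be relaxed at no cost. When $C_\phi$ is large, $\kappa$ has order $\sqrt e\,C_\phi'$, and Proposition 1 shows that the regret of UCB-TQL can then be linear in $e$.

---

# Supplementary Material

**Notation.** For a matrix, $\|\cdot\|_0$ counts the nonzero entries, $\|\cdot\|_{\max}$ is the largest absolute entry, and $\|\cdot\|_{2,\infty}$ is the largest Euclidean row norm. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The symbol $\mathbb E^\pi$ averages over one episode played with $\pi$. The standard basis vectors are $u_1,u_2,\dots$.

## A Regret Analysis for a Single Task

### A.1 Planning with inexact models

**Lemma 3.** Let $\pi$ be obtained by planning with $\mathcal M$ in an MDP with core $M^*$. Put $b(x,a)=C_\psi H\max_{M\in\mathcal M}\|\phi(x,a)^\top(M-M^*)\|_2$. Then
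$$
\operatorname{loss}(\pi)\le\mathbb E^{\pi^*}\sum_{h=1}^Hb(x_h,a_h)+\mathbb E^{\pi}\sum_{h=1}^Hb(x_h,a_h)\le2H\max b .
$$

*Proof.* We have $PV_{h+1}=\phi^\top M^*\Psi^\top V_{h+1}$ and $\|\Psi^\top V_{h+1}\|_2\le C_\psi H$. Hence $|Q_h-R-PV_{h+1}|\le b$. Let $B_h^{\pi}$ and $B_h^{\pi^*}$ be the values of the two policies for the reward $b$. We claim that
$$
V_h^*-B_h^{\pi^*}\le V_h\le V_h^\pi+B_h^\pi. \tag{7}
$$
All terms vanish at stage $H+1$. If (7) holds at stage $h+1$, the Bellman equations give
$$
(V_h^*-B_h^{\pi^*})(x)\le Q_h(x,\pi_h^*(x))\le\max_aQ_h(x,a)=Q_h(x,\pi_h(x))\le(V_h^\pi+B_h^\pi)(x).
$$
The left end is at most $H$ and the right end is at least $0$, so clipping the maximum preserves both inequalities. This proves (7). Take $h=1$ and average over $\nu$. $\square$

### A.2 Proof of Lemma 1

Put $\Delta=\hat M-M^*$. Expanding $\|W-X\Delta\|_F^2\le\|W\|_F^2$ gives
$$
\|X\Delta\|_F^2\le2\langle X^\top W,\Delta\rangle. \tag{8}
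$$
If $X^\top X\succeq c_1mI$, Cauchy–Schwarz yields $\|\Delta\|_F\le2\|X^\top W\|_F/(c_1m)$.

The summands in (1) are martingale differences, so their cross terms have mean zero. Centering does not increase a second moment, so the conditional mean of $\|w_t\|_2^2$ is at most $C_\psi'^2$. Therefore
$$
\mathbb E\|X^\top W\|_F^2=\sum_{t\le mH}\mathbb E\big[\|\phi_t\|_2^2\|w_t\|_2^2\big]\le mH\,(C_\phi C_\psi')^2 .
$$
Jensen's inequality completes the proof. $\square$

### A.3 Proof of Theorem 1

Every matrix used in episode $n$ lies within $\sqrt{2\beta_n}$ of $\hat M_n=\hat L_n+\hat S_n$. By Lemma 3,
$$
\operatorname{loss}(\pi_n)\le2C_\phi C_\psi H^2\big(\sqrt{2\beta_n}+\|\hat M_n-M^*\|_F\big).
$$
Use this bound when $n\ge2$ and $X_n^\top X_n\succeq c_1(n-1)I$, and use the bound $H$ otherwise. Lemma 1 applies because $(L^*,S^*)$ is feasible. It shows that the bracket contributes $\lesssim\sqrt{\beta_n}$ in expectation. Finally, $\sum_{n\le N}\sqrt{\beta_n}\lesssim\sigma\sqrt{HN\ell}$. $\square$

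## B Regret Analysis for UCB-TQL

Write $\Delta_0=\hat L+\hat S-M^{*(0)}$ and $\Delta_n=\hat D_n-D^*$. Lemma 1, applied to the source, gives
$$
\mathbb E\big[\|\Delta_0\|_F\mathbf 1_{\mathcal G_n}\big]\le\frac{2C_\phi C_\psi'}{c_1}\sqrt{\frac H{N_0}}\lesssim\sqrt{\beta^{(0)}}. \tag{9}
$$

### B.1 Proof of Lemma 2

Let $m=n-1$, $W_n=Y_n-X_nM^{*(1)}$ and $Z=X_n^\top W_n$. The matrix $D^*$ is feasible in Step II, with residual $W_n-X_n\Delta_0$. Also, $\Delta_n$ has at most $2e$ nonzero entries. Expanding as in (8), we obtain on $\mathcal G_n$
$$
c_1m\|\Delta_n\|_F^2\le2\langle Z-X_n^\top X_n\Delta_0,\Delta_n\rangle\le2\big(\sqrt{2e}\,\|Z\|_{\max}+C_1m\|\Delta_0\|_F\big)\|\Delta_n\|_F. \tag{10}
$$

Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb E\exp(\lambda(\xi-\mathbb E\xi))\le\exp(\lambda^2C^2/2)$ whenever $|\xi|\le C$. Apply it conditionally, with $C=C_{\phi\psi}$, to the $mH$ increments of each entry of $Z$. Together with Jensen's inequality, this gives for $\lambda>0$
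$$
\exp\big(\lambda\,\mathbb E\|Z\|_{\max}\big)\le\sum_{i,j,\pm}\mathbb E\exp(\pm\lambda Z_{ij})\le2pq\exp\big(\lambda^2C_{\phi\psi}^2mH/2\big).
$$
Optimizing over $\lambda$ yields $\mathbb E\|Z\|_{\max}\le C_{\phi\psi}\sqrt{2mH\log(2pq)}$. Cancel one factor $\|\Delta_n\|_F$ in (10), take expectations on $\mathcal G_n$, and use (9). $\square$

### B.2 Proof of Theorem 2

For any $(L,S,D)$ satisfying (2),
$$
L+S-M^{*(1)}=\big[(L-\hat L)+(S-D-\hat S)+\Delta_0\big]+\big[D-D^*\big].
$$
The first bracket has Frobenius norm at most $\sqrt{2\beta^{(0)}}+\|\Delta_0\|_F$. The second has norm at most $\sqrt{\beta_n^{(1)}}+\|\Delta_n\|_F$, and it has at most $2e$ nonzero rows. The corresponding coordinates of $\phi(x,a)$ have Euclidean norm at most $\kappa$. Lemma 3 therefore gives
$$
\operatorname{loss}(\pi_n)\le2C_\psi H^2\Big[C_\phi\Big(\sqrt{2\beta^{(0)}}+\|\Delta_0\|_F\Big)+\kappa\Big(\sqrt{\beta_n^{(1)}}+\|\Delta_n\|_F\Big)\Big].
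$$
Use this bound on $\mathcal G_n$ and the bound $H$ on its complement. Note that $\kappa\le C_\phi$ and $\log(2pq)\le2\ell$. By (9) and Lemma 2, for $n\ge2$,
$$
\mathbb E\operatorname{loss}(\pi_n)\lesssim C_\psi H^2\Big[C_\phi\sqrt{\beta^{(0)}}+\kappa\,C_{\phi\psi}\sqrt{\frac{eH\ell}{n-1}}\Big]+H\,\mathbb P(\mathcal G_n^c).
$$
The first episode costs at most $H$, and $\sum_{m<N}m^{-1/2}\le2\sqrt N$. Summing proves (4).

It remains to justify deleting the last term. Let $f=\max_{x,a}\|\phi(x,a)\|_\infty$, so that $f\le\kappa$. The vector $v=\Psi K_\psi^{-1}u_1$ has entries $y(x)_1$ and satisfies $\Psi^\top v=u_1$. Hence $C_\psi\|v\|_\infty\ge1$. Also $C_{\phi\psi}\ge f\|v\|_\infty$, so $C_\psi C_{\phi\psi}\ge f$. If (3) can occur, its diagonal entries give $Hf^2\ge c_1$. The second term of (4) is then at least $c_1H\sqrt{eHN\ell}$, which absorbs $HN_{\rm bad}$. $\square$

## C Discussion of the Printed Bound

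Nothing in this section is used in the proofs of Theorems 1 and 2.

### C.1 Proof of Proposition 1

We make one action slightly worse than the other, but give it a dense feature vector. Its bonus is then larger by a factor of order $\sqrt e$.

**The tasks.** Let $p=q\ge\max\{2s,8C_Ss\}$ be a power of two. Choose an even $H$ so large that
$$
\sum_{m\ge1}4p\exp\big(-mH/(32p^2)\big)\le\delta/2 .
$$
All $O(\cdot)$ and $o(\cdot)$ terms refer to $N\to\infty$ with these parameters fixed. Put
$$
\rho=\sqrt{e\ell/N},\qquad g=\rho\sqrt{eH}/16 .
$$

Let $z_1,\dots,z_p\in\{\pm1\}^p$ be the rows of the Sylvester–Hadamard matrix. They satisfy $z_k(1)=1$, $\sum_kz_k=pu_1$ and $\sum_kz_kz_k^\top=pI$. The states are the pairs $(k,j)\in\{1,\dots,p\}\times\{0,1\}$, the initial law is uniform, and the actions are $0$ and $1$. Set $\psi(k,j)=z_k/(2p)$, and define $\phi$ and $R$ as follows.

| State | Action | $\sqrt H\,\phi$ | $R$ |
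|---|---|---|---|
| $(k,0)$ | either | $z_k$ | $1$ |
| $(k,1)$ | $0$ | $u_1$ | $1$ |
| $(k,1)$ | $1$ | $z_k$ | $1-g$ |

Then $K_\psi=I/(2p)$, $y(k,j)=z_k$ and $\Psi^\top\mathbf 1=u_1$, where $\mathbf 1$ is the all-ones vector. Assumption 1 holds with
$$
C_\phi'=C_{\phi\psi}=H^{-1/2},\qquad C_\psi=1,\qquad C_\phi=\sqrt{p/H},\qquad C_\psi'=\sqrt p .
$$

The core $M_\circ=\sqrt H\,u_1u_1^\top$ gives uniform transitions. Define
$$
L^*=\frac1N\mathbf 1(\mathbf 1-u_1)^\top,\qquad S^{*(0)}=M_\circ+\frac1N\sum_{i<s}u_iu_2^\top,\qquad D^*=\frac1N\sum_{i\le e}u_iu_2^\top,
$$
and $S^{*(1)}=S^{*(0)}+D^*$. Each core is $M_\circ$ plus an $O(1/N)$ matrix with zero first column. Since $\Psi^\top\mathbf 1=u_1$, the transition probabilities sum to one. For large $N$ they all lie within $1/(8p)$ of $1/(2p)$, and $g\le1$. The rank, incoherence and sparsity claims follow from the definitions, which proves part 1. The source data may be collected by any policy.

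**The design.** The Azuma–Hoeffding inequality concerns a sum of $T$ martingale differences, each conditionally confined to an interval of length one. It states that the sum exceeds $t$ in absolute value with probability at most $2\exp(-2t^2/T)$.

Apply it, with $T=mH$ and $t=mH/(8p)$, to the visit counts in $m$ episodes of either task. Outside an event of probability $4p\exp(-mH/(32p^2))$, every state is visited between $mH/(4p)$ and $3mH/(4p)$ times. The states with $j=0$ then give $X^\top X\succeq(m/4)I$. Counting all states gives $X^\top X\preceq(3m/2)I+mu_1u_1^\top\preceq3mI$.

This proves part 2 for large $N$. It also shows that $\mathbb P(\mathcal G_n^c)=o(1)$ uniformly over $N/2<n\le N$.

**The candidate models.** Fix $n$ in this range; all estimates below are uniform in $n$. We have $\sqrt{\beta^{(0)}}=o(\rho)$ and $\rho\le\sqrt{\beta_n^{(1)}}\le\sqrt2\rho+o(\rho)$. By (9) and Lemma 2,
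$$
\mathbb E\big[(\|\Delta_0\|_F+\|\hat D_n\|_F)\mathbf 1_{\mathcal G_n}\big]=O(N^{-1/2}).
$$
Markov's inequality shows that $\|\Delta_0\|_F+\|\hat D_n\|_F\le\rho\,\ell^{-1/4}=o(\rho)$ with probability $1-o(1)$. On that event, for large $N$, (2) implies two facts.

- (a) Every member of $\mathcal M_n$ lies within $2\rho$ of $M_\circ$.
- (b) If $\|D\|_0\le e$ and $\|D\|_F=\rho/2$, then $\mathcal M_n$ contains $\hat L+\hat S+D=M_\circ+D+o(\rho)$.

**The regret.** Action $0$ always earns reward $1$, so $V_{h+1}^*=H-h$. By (a), (7) and $V^\pi\le V^*$, the planner's value is $V_{h+1}=H-h+O(\rho)$. Hence
$$
v:=\Psi^\top V_{h+1}=(H-h)u_1+O(\rho).
$$

Consider a state $x=(k,1)$ and a stage $h\le H/2$. The term $\phi^\top M_\circ v=v_1$ is the same for both actions. Bound $Q_h(x,0)$ from above by (a). Bound $Q_h(x,1)$ from below by (b), with $D=\frac{\rho}{2\sqrt e}\sum_{i\le e}z_k(i)\,u_iu_1^\top$. Since $e\ge64$,
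$$
Q_h(x,1)-Q_h(x,0)\ge-g+\frac{(H-h)\rho}{\sqrt H}\Big(\frac{\sqrt e}2-2\Big)-o(\rho)\ge-g+\frac{\rho\sqrt{eH}}8-o(\rho)>0 .
$$
Thus $\pi_n$ takes the worse action at all these states and stages. At every stage $j=1$ with probability $1/2$, because $\psi$ does not depend on $j$. So $\operatorname{loss}(\pi_n)\ge gH/4$ on our event. Summing over $N/2<n\le N$ gives
$$
\operatorname{Regret}\ge(1-o(1))\frac{NgH}8=(1-o(1))\frac{e\sqrt{H^3N\ell}}{128}.
$$

The right side of (6) equals $\sqrt{eH^3N\ell}+O(\sqrt{\log N})$. The second term of (4) equals $\sqrt2\,e\sqrt{H^3N\ell}$. This proves part 3. $\square$

### C.2 Proof of Proposition 2

The planning model differs from $M^{*(1)}$ by $A=\Delta_0+\Delta_n$. On $\mathcal G_n$ we have $c_1\le HC_\phi'^2$. For every policy $\pi$, Cauchy–Schwarz and the covariance bound then give
$$
\mathbb E^\pi\sum_{h=1}^H\|\phi(x_h,a_h)^\top A\|_2\le\sqrt{HC_1}\,\|A\|_F\lesssim HC_\phi'\|A\|_F .
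$$
By the first inequality of Lemma 3, $\operatorname{loss}(\pi_n)\lesssim C_\phi'C_\psi H^2(\|\Delta_0\|_F+\|\Delta_n\|_F)$ on $\mathcal G_n$. Inequality (9) and Lemma 2 hold however the actions are chosen. Summing as in Section B.2 gives
$$
\operatorname{Regret}\lesssim C_\phi'C_\psi H^2N\sqrt{\beta^{(0)}}+C_\phi'C_\psi C_{\phi\psi}\sqrt{eH^5N\ell}+HN_{\rm bad}.\qquad\square
$$

### C.3 Why a design condition is needed

Replace $\phi$ by $t\phi$ and divide both cores by $t$. The tasks do not change, but the right sides of (5) and (6) are multiplied by $t^2$. To rule out an absolute constant in either bound, it suffices to give a positive lower bound that does not depend on $t$.

Use the features of Section C.1 with $H=2$, and give state $(k,j)$ the reward $(1+z_k(2))/2$. Take the source core $M_\circ$, with $L^*=0$, and the two target cores $M_\circ\pm\eta u_2u_2^\top$, where $\eta=1/(4\sqrt N)$. At each state $(k,1)$ the two targets have opposite optimal first actions, with gap $\eta/(2\sqrt2)$.

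The $\chi^2$-divergence between the two transition laws is at most $4\eta^2$. The Kullback–Leibler divergence between the two full histories is therefore at most $8N\eta^2=1/2$. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, their total variation distance is at most $1/2$.

So in each episode and at each state $(k,1)$, the probabilities of choosing the wrong first action under the two targets sum to at least $1/2$. For every algorithm and every $t$, the two regrets thus sum to at least $N\eta/(8\sqrt2)=\sqrt N/(32\sqrt2)$. Letting $t\to0$ shows that the implied constants must depend on a normalization such as $c_1$.
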